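# One Private Hub Leaves Θ(log log n) Bits: Disclosure Capacity of the Binary Star under ON-OFF Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much information a social network can release when one well-connected user requires privacy and nobody else does. The network is a star with binary data. Its hub has privacy ON, and its $n$ followers, each holding an independently noised copy of the hub's bit, have privacy OFF. Privacy is pure $\epsilon$-dependent differential privacy, which must hold against an observer who knows the data of any subset of the followers. Utility is the mutual information between the data and the release, and all mechanisms are allowed.**

**For every fixed $\epsilon>0$ and fixed nondegenerate noise level, we show that the optimal utility is $\Theta(\log\log n)$. We bound the leading constant on both sides by explicit functions of $\epsilon$ alone, and we find the order uniformly for $1\le\epsilon\le n$. One-hop mechanisms achieve only $O(1)$ at fixed $\epsilon$. For a fixed positive hub-to-follower channel on larger finite alphabets, the optimum is $\Theta(\log\log n)$ or $\Theta(n)$, depending on the channel's rank. The $\log\log n$ law also holds for Ising networks in which the followers interact weakly on a bounded-degree graph.**

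## I. Introduction

A user who asks for privacy restricts what can be published about everyone correlated with her. Naim, Ye and El Rouayheb [1] model this by a Markov random field whose nodes set their privacy to ON or OFF. One of their examples is a star in which only the hub is ON. Their algorithm publishes the data of the $n$ followers once the privacy parameter $\epsilon$ passes a threshold linear in $n$. Below it, the algorithm divides the budget among all nodes and releases almost pure noise.

Is this loss due to the algorithm, or to the hub's choice? To separate the two, we allow any mechanism and count any information. *How many bits can be released about $n$ users who do not want privacy, if they all follow one user who does?*

It is tempting to expect a linear answer. Suppose that each follower's bit $X_j$ agrees with the hub's bit $X_0$ with probability $\gamma$, and release

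$$(X_1\oplus X_2,\ X_1\oplus X_3,\ \dots,\ X_1\oplus X_n).$$

This vector has entropy at least $(n-1)h(\gamma)$, where $h$ is the binary entropy. It says nothing about $X_0$ to an observer who knows no follower, and nothing new to one who knows them all. However, the definition in [1] also covers observers who know only some of the followers. We show that these observers reduce the answer to order $\log\log n$.

### A. Related Work

The privacy notion of [1] adapts dependent differential privacy [2], which is closely related to Bayesian differential privacy [3] and Pufferfish [4]. Several works calibrate or analyze differentially private mechanisms under such notions [5]–[7]. An XOR release like the one above appears in [7]. For Markov chains, optimality results are known within classes of local perturbation or redaction mechanisms [8]–[10]. The work [1] measures utility by Hamming distance and gives no converse. To our knowledge, the order of the optimal mutual information on its star was not known.

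Without side information, perfect privacy permits a useful release exactly when a rank condition holds [11], [12]. The linear case of our Theorem 2 applies that construction to each follower. The other case is new.

Our proofs borrow several ideas. Kamp and Zuckerman [13] use sums modulo an integer to extract randomness when some input bits are fixed. The constant $c(\epsilon)$ below is the extremal divergence of bounded-range mechanisms [14]. Our converse builds on Marton's sequential coupling [15]. Function classes that are closed under restrictions and cannot distinguish biased coins are studied in [16], with Fourier bounds as the goal.

### B. Contribution

We determine the order of the disclosure capacity of the binary star. For achievability, we release about $\log_2\ln n$ noisy residues of the followers' tally. Each residue uses nearly the whole budget $\epsilon$, and the joint release still costs only $\epsilon$. For the converse, we show that erasing $O(\sqrt n)$ adaptively chosen followers, in expectation, removes all but a constant amount of the information in any output. Iterating gives the same double logarithm. We then treat larger alphabets and interacting followers.

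### C. Notation

Information is measured in nats, and $[n]=\{1,\dots,n\}$. We write $p\sim_\epsilon q$ if $e^{-\epsilon}q\le p\le e^\epsilon q$. For $t\ge0$ and $\epsilon>0$, let

$$\Lambda(t)=\log_2\ln(e^2+t),\qquad u_\epsilon=\frac{\epsilon}{1-e^{-\epsilon}},\qquad c(\epsilon)=u_\epsilon-1-\ln u_\epsilon .$$

The function $\Lambda$ is increasing, concave and at least $1$, and $c(\epsilon)>0$.

## II. Setting

### A. Correlation Model

The data $X=(X_v)_{v\in V}$ form a strictly positive Markov random field with finite alphabets. The set of ON nodes is $\Omega\subseteq V$.

A *star* has $V=\{0\}\cup[n]$ and $\Omega=\{0\}$, with $X_1,\dots,X_n$ independent given $X_0$. In the *binary star* of [1], all values are bits and

$$\Pr(X_j=z\mid X_0=z)=\gamma,\qquad z\in\{0,1\},$$

where $\gamma\in(0,1)\setminus\{1/2\}$.

### B. Privacy

A mechanism is any channel from $X$ to an output $Y$ with a finite alphabet.

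**Definition 1** (ON-OFF Dependent Differential Privacy [1]). A mechanism is $\epsilon$-DDP if

$$\Pr(y\mid x_i,x_K)\sim_\epsilon\Pr(y\mid x_i',x_K)\tag{1}$$

for all $i\in\Omega$, all $K\subseteq V\setminus\{i\}$ and all values $y,x_i,x_i',x_K$.

### C. One-Hop Mechanisms

In a one-hop mechanism [1], each node releases one bit. It computes this bit from its own value, the values of its OFF neighbors, and independent randomness. On the star, a follower therefore sees only its own value.

### D. Utility of a Mechanism

**Definition 2** (Disclosure Capacity). The disclosure capacity $C(\epsilon)$ is the supremum of $I(X;Y)$ over all $\epsilon$-DDP mechanisms. For a star with $n$ followers we write $C_n(\epsilon)$.

By data processing, $C(\epsilon)$ bounds the information released about every statistic of the data.

## III. Results Summary

**Theorem 1** (Binary Star). *Fix $\gamma\in(0,1)\setminus\{1/2\}$.*

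*(a) For every fixed $\epsilon>0$,*

$$c(\epsilon)\ \le\ \liminf_{n\to\infty}\frac{C_n(\epsilon)}{\log_2\ln n}\ \le\ \limsup_{n\to\infty}\frac{C_n(\epsilon)}{\log_2\ln n}\ \le\ 2\epsilon\tanh\epsilon .$$

*The lower bound holds even if every node is ON.*

*(b) For all $n$ and all $1\le\epsilon\le n$, we have $C_n(\epsilon)=\Theta\big(\epsilon\,\Lambda(n/\epsilon)\big)$, with constants depending only on $\gamma$.*

The proof is in Appendix C and rests on Appendices A and B. Neither constant in (a) involves $\gamma$, so the same bounds apply to an arbitrarily weak fixed correlation. Their ratio tends to $16$ as $\epsilon\to0$ and to $2$ as $\epsilon\to\infty$. Part (a) also shows that, once the hub is ON, all the followers together gain only a constant factor by choosing OFF.

**The mechanism.** The lower bound comes from Algorithm 1, run with $U=[n]$.

> **Algorithm 1: Noisy Residues**
>
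> **Input:** the data on a set $U$ of $n$ nodes, a density $w$ on $\mathbb R/\mathbb Z$, and an integer $M\ge2$.
>
> 1. Set $s_0=1$. For $k\ge1$, set $N_k=Ms_{k-1}$ and $s_k=MkN_k^2$.
> 2. Let $m$ be the largest index with $s_m\le n$.
> 3. Compute the tally $T=|\{j\in U:X_j=1\}|$.
> 4. Draw $Z_1,\dots,Z_m$ independently from $w$.
>
> **Output:** $Y_k=T/N_k+Z_k \bmod 1$ for $k\in[m]$, rounded to a fine grid.

Consider an observer who does not know $s$ of the followers. If $s\ll N_k$, these followers hardly move $T/N_k$. If $s\gg N_k^2$, they make it nearly uniform over its possible values modulo $1$, whatever the hub's value. Thus residue $k$ leaks only when $s$ lies roughly between $N_k$ and $N_k^2$. These windows are disjoint, so each observer learns essentially from one residue. About $\log_2\ln n$ such windows fit below $n$.

**The converse.** Averaging (1) over random side information shows that an output cannot detect a small change in the distribution of the unknown followers. Given an output, we scan the followers and erase each with probability proportional, roughly, to its posterior bias. Refilling the erased positions with oppositely biased values restores the prior exactly. Since the output cannot detect this bias, it carries only $O(1)$ information about what was kept. The squared biases then sum to $O(1)$, so only $O(\sqrt n)$ positions were erased on average. We recurse on those positions.

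The following two statements are proved in Appendix D. The first shows that, at fixed $\epsilon$, one-hop mechanisms lose an unbounded factor.

**Proposition 1** (One-Hop Mechanisms). *On the binary star, every $\epsilon$-DDP one-hop mechanism satisfies*

$$I(X;Y)\le\Big(1+\frac{\epsilon}{|2\gamma-1|}\Big)\ln2 .$$

The second shows that excluding the best-informed observers does not restore a linear capacity.

**Corollary 1.** *Fix $\gamma$ and $\epsilon>0$, and let $0\le s<n$. If (1) is required on the binary star only for $|K|\le n-s$, then $I(X;Y)\le s\ln2+O(\Lambda(n))$.*

## IV. Other Networks

### A. Stars with Larger Alphabets

Let the hub take values in a finite set $\mathcal Z$. Given $X_0=z$, let the followers be i.i.d. with a strictly positive law $P_z$ on a finite set $\mathcal X$, where $|\mathcal X|\ge2$.

**Theorem 2** (Dichotomy). *Fix the law of the hub, the laws $P_z$, and $\epsilon>0$. If the vectors $(P_z)_{z\in\mathcal Z}$ span $\mathbb R^{\mathcal X}$, then $C_n(\epsilon)=\Theta(\log\log n)$. Otherwise $C_n(\epsilon)=\Theta(n)$, and this also holds for $\epsilon=0$.*

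### B. Interacting Followers

Let the data be binary, put $\sigma_v=2x_v-1$, and consider the Ising model

$$\Pr(x)\propto\exp\Big(\sum_{\{u,v\}}J_{uv}\sigma_u\sigma_v+\sum_v h_v\sigma_v\Big).$$

The couplings may have either sign and vanish on non-edges.

**Theorem 3** (Ising Networks). *Fix $\epsilon,H>0$, $\zeta\in(0,1)$ and an integer $\Delta\ge0$. Suppose that there are $n\ge1$ OFF nodes and that each OFF node $v$ satisfies the following:*

1. *It has an ON neighbor $o(v)$ with $|J_{v,o(v)}|\ge\zeta$.*
2. *It has at most $\Delta$ OFF neighbors, and $\sum_{u\notin\Omega}|J_{uv}|\le1-\zeta$.*
3. *$|h_v|+\sum_u|J_{uv}|\le H$.*

*Then, for a constant $A=A(\epsilon,H,\zeta,\Delta)$,*

$$\tfrac12c(\epsilon)\Lambda(n)-A\ \le\ C(\epsilon)\ \le\ A\,|\Omega|\,\Lambda(n/|\Omega|).$$

In particular, the capacity is $\Theta(\log\log n)$ when $|\Omega|$ is bounded. Both theorems are proved in Appendix C.

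## V. Conclusion

At a fixed privacy level, one private hub limits the information that a binary star can release to $\Theta(\log\log n)$, and noisy residues of a single tally attain this order. We have not determined the leading constant in Theorem 1(a), nor shown that the limit exists. Our results concern pure privacy. With an additive slack $\delta$ in the privacy condition, one could simply publish everything with probability $\delta$.

## References

[1] C. Naim, F. Ye, and S. El Rouayheb, "On the privacy of social networks with personal privacy choices," in *IEEE ISIT*, 2023, pp. 1812–1817.

[2] J. Zhao, J. Zhang, and H. V. Poor, "Dependent differential privacy for correlated data," in *IEEE Globecom Workshops*, 2017.

[3] B. Yang, I. Sato, and H. Nakagawa, "Bayesian differential privacy on correlated data," in *ACM SIGMOD*, 2015.

[4] D. Kifer and A. Machanavajjhala, "Pufferfish: A framework for mathematical privacy definitions," *ACM Trans. Database Syst.*, vol. 39, 2014.

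[5] S. Song, Y. Wang, and K. Chaudhuri, "Pufferfish privacy mechanisms for correlated data," in *ACM SIGMOD*, 2017.

[6] A. Ghosh and R. Kleinberg, "Inferential privacy guarantees for differentially private mechanisms," in *ITCS*, 2017.

[7] J. Bai, G. He, X. Gu, D. Kifer, and K. Maeng, "Composition for Pufferfish privacy," arXiv:2602.02718, 2026.

[8] D. Chakrabarti, J. Gao, A. Saraf, G. Schoenebeck, and F.-Y. Yu, "Optimal local Bayesian differential privacy over Markov chains," in *AAMAS*, 2022.

[9] L. Maßny, R. Bitar, F. Ye, and S. El Rouayheb, "Between close enough to reveal and far enough to protect: A new privacy region for correlated data," arXiv:2501.14313, 2025.

[10] ——, "The right to be forgotten under correlation: Privacy-utility tradeoffs," arXiv:2610.17088, 2026.

[11] S. Asoodeh, F. Alajaji, and T. Linder, "Notes on information-theoretic privacy," arXiv:1510.02318, 2015.

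[12] F. P. Calmon, A. Makhdoumi, and M. Médard, "Fundamental limits of perfect privacy," in *IEEE ISIT*, 2015.

[13] J. Kamp and D. Zuckerman, "Deterministic extractors for bit-fixing sources and exposure-resilient cryptography," *SIAM J. Comput.*, vol. 36, 2007.

[14] J. Dong, D. Durfee, and R. Rogers, "Optimal differential privacy composition for exponential mechanisms," in *ICML*, 2020.

[15] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[16] R. Agrawal, "Coin theorems and the Fourier expansion," arXiv:1906.03743, 2019.

[17] A. Blanca, P. Caputo, Z. Chen, D. Parisi, D. Štefankovič, and E. Vigoda, "On mixing of Markov chains: Coupling, spectral independence, and entropy factorization," arXiv:2103.07459, 2021.

## Appendix A: Privacy and Utility of Algorithm 1

**Proposition 2.** *Let $U$ be a set of $n\ge1$ nodes inducing a $\chi$-colorable graph. Suppose that $\Pr(X_j=1\mid x_{V\setminus\{j\}})\in[a,1-a]$ for all $j\in U$ and all $x$, where $a>0$. For any $\epsilon>0$ and $0<c'<c(\epsilon)$, the parameters of Algorithm 1 can be chosen so that (1) holds at every $i\in V$ and*

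$$I(X;Y\mid X_{V\setminus U})\ge c'\Lambda(n)-A,$$

*where $A$ depends only on $a,\chi,\epsilon,c'$.*

*Proof.* We analyze the unrounded output. Rounding preserves (1), and a fine enough grid loses at most one nat.

*The noise.* Pick $\epsilon'\in(0,\epsilon)$ with $c(\epsilon')>c'$, and let $u=u_{\epsilon'}\in(1,e^{\epsilon'})$. Let $w_0$ equal $e^{\epsilon'}/u$ on an arc of length $(u-1)/(e^{\epsilon'}-1)$ and $1/u$ elsewhere. Then $\int w_0=1$ and $\int w_0\ln w_0=c(\epsilon')$.

A Fejér mean of $w_0$ of large order is a density $w$ that is a trigonometric polynomial, of degree $d$ say, with

$$\max w\le e^{\epsilon'}\min w,\qquad \int w\ln w\ge c'.$$

Let $L$ be the Lipschitz constant of $\ln w$. Choose $M\ge4d$ so large that $\beta=(2d+1)^2e^{-aM/\chi}$ satisfies $\beta<\min w$ and

$$e^{2L/M}\,\frac{\max w+\beta}{\min w-\beta}\le e^\epsilon.\tag{2}$$

Note that $\beta<1$, $N_1=M$ and $N_{k+1}\ge MN_k$.

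*Small moduli.* Fix an output $y$. Its density given $T$ is $\prod_{k\le m}g_k(T)$, where $g_k(t)=w(y_k-t/N_k)$. Put $g_{m+1}=1$.

Condition on the values of any set of nodes, leaving $s$ nodes of $U$ unconditioned. These contain an independent set of size at least $s/\chi$, whose values are independent given all other nodes. For $p\in[a,1-a]$ and $|\omega|\le1/2$,

$$|1-p+pe^{2\pi\mathrm i\omega}|^2=1-4p(1-p)\sin^2\pi\omega\le e^{-8a\omega^2}.$$

Hence the conditional expectation satisfies

$$|\mathbb E\,e^{2\pi\mathrm i\omega T}|\le e^{-4as\omega^2/\chi}.\tag{3}$$

Let $\ell$ be the least $k\in[m]$ with $s<s_k$, or $\ell=m+1$ if there is none. Expand $\prod_{k\le\ell}g_k$ using the Fourier series of $w$. There are at most $(2d+1)^\ell$ terms, with coefficients of modulus at most $1$ and frequencies $\omega=\sum_k r_k/N_k$, where $|r_k|\le d$.

The terms with $r_1=\dots=r_{\ell-1}=0$ sum to $g_\ell$. In any other term, let $k<\ell$ be the first index with $r_k\ne0$. Later indices contribute at most $2d/(MN_k)\le1/(2N_k)$ in absolute value, so

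$$\frac1{2N_{\ell-1}}\le|\omega|\le\frac{2d}M\le\frac12 .$$

Such terms exist only if $\ell\ge2$, and then $s\ge s_{\ell-1}$. By (3), each has expectation of modulus at most $e^{-aM(\ell-1)/\chi}$. Their total is at most $\beta^{\ell-1}\le\beta$. In all cases,

$$\Big|\mathbb E\prod_{k\le\ell}g_k(T)-\mathbb E\,g_\ell(T)\Big|\le\beta.\tag{4}$$

*Privacy.* The conditionings $(x_i,x_K)$ and $(x_i',x_K)$ have the same $s$ and $\ell$. Under both, $T$ lies in a common interval of length $s+1$. If $\ell<m$, then $s+1\le s_\ell$, and on this interval $\sum_{\ell<k\le m}\ln g_k$ varies by at most

$$Ls_\ell\sum_{k>\ell}N_k^{-1}\le 2L/M.$$

If $\ell\ge m$, that sum is empty. Also $\mathbb E\,g_\ell(T)\in[\min w,\max w]$. By (4), the ratio of the two conditional densities at $y$ is at most the left side of (2).

*Utility.* Conditioning on $x_{V\setminus U}$ gives $s=n$ and $\ell=m+1$. By (4), the conditional density of $Y$ is at most $2$. Therefore

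$$I(X;Y\mid X_{V\setminus U})\ge m\int w\ln w-\ln2.$$

Finally, $\ln s_k=2\ln s_{k-1}+\ln(M^3k)$, so $2^{-k}\ln s_k$ is bounded. Since $n<s_{m+1}$, we get $m\ge\Lambda(n)-O(1)$. ∎

## Appendix B: The Converse

Let $\mu=\mu_1\times\dots\times\mu_n$ be a product law on $\mathcal X^n$. A *restriction* is a word $\tau\in(\mathcal X\cup\{*\})^n$. Its *erased* positions are those equal to $*$, and $|\tau|$ is their number.

For $f:\mathcal X^n\to[0,\infty)$ and laws $q=(q_j)$, let $f[\tau;q]$ be the mean of $f$ when each erased position $j$ of $\tau$ is filled independently from $q_j$. Call $f$ *$(\theta,\kappa)$-stable* under $\mu$ if

$$f[\tau;q]\sim_\kappa f[\tau;\mu]$$

for all $\tau$ and all $q$ with $\|q_j-\mu_j\|_\infty\le\theta$ for every $j$. Stability is preserved by scaling $f$ and by fixing coordinates.

### A. Privacy Implies Stability

Consider a star in which $X_j$ has law $P_{z,j}$ given $X_0=z$, and let $b=|\mathcal Z|\ge2$. Call it *$a$-regular*, where $a>0$, if the following hold for all $z,j$:

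- All entries of $P_{z,j}$ are at least $a$.
- Every vector in $\mathbb R^{\mathcal X}$ with sum zero and sup norm at most $a$ is a combination of the vectors $P_{z',j}-P_{z,j}$, $z'\ne z$, with coefficients in $[-1,1]$.

For binary data, the second condition says that flipping the hub changes each follower's probability of $1$ by at least $a$.

**Lemma 1.** *Consider an $\epsilon$-DDP mechanism on an $a$-regular star. For all $y$ and $z$, the function $f_z(x)=\Pr(y\mid X_0=z,X_{[n]}=x)$ is $(\theta,\kappa)$-stable under $\mu=\prod_jP_{z,j}$, where*

$$\theta=\frac{a^2}{b+1},\qquad\kappa=2(b-1)\epsilon.$$

*Proof.* Fix $\tau$ and $z'\ne z$, and put $v_j=P_{z',j}-P_{z,j}$. Suppose that laws $p_j$ and numbers $t_j\ge0$ satisfy $p_j\ge t_jP_{z,j}$ pointwise.

Generate side information at random as follows. Put the non-erased positions of $\tau$ in $K$, with their values. Independently for each erased $j$, leave it out of $K$ with probability $t_j$, and put it in $K$ with value $x$ with probability $p_j(x)-t_jP_{z,j}(x)$. Averaging (1) gives

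$$f_z[\tau;p]\sim_\epsilon f_{z'}[\tau;(p_j+t_jv_j)_j].\tag{5}$$

Let $\bar u=a/(b+1)$. Suppose that all entries of the laws $p_j$ are at least $3\bar u$, and that $|u_j|\le\bar u$. The entries of $p_j+u_jv_j$ are at least $2\bar u$, so (5) applies to these laws with $t_j=\bar u-u_j\in[0,2\bar u]$. Its right side is then $f_{z'}[\tau;(p_j+\bar uv_j)_j]$, which does not depend on $(u_j)$. Comparing with the choice $u_j=0$ gives

$$f_z[\tau;(p_j+u_jv_j)_j]\sim_{2\epsilon}f_z[\tau;p].\tag{6}$$

If $\|q_j-\mu_j\|_\infty\le\theta=a\bar u$, regularity expresses $q_j-\mu_j$ in the $b-1$ directions $P_{z',j}-P_{z,j}$ with coefficients of modulus at most $\bar u$. Add one direction at a time, in all positions at once. Before each step, all entries are at least $a-(b-2)\bar u=3\bar u$. Applying (6) at each step proves the lemma. ∎

### B. One Round of Erasures

In the next two lemmas, $\mu_j(x)\ge a>0$ for all $j,x$. The function $f$ has $\mathbb E_\mu f=1$ and is $(\theta,\kappa)$-stable, with $0<\theta\le1$ and $\kappa>0$. Put $F(\tau)=f[\tau;\mu]$. For $\eta\in(0,\infty]$, define

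$$B=\Big(\frac{\sqrt\kappa+e^{\kappa/2}/\eta}{a\theta}\Big)^2.$$

**Lemma 2.** *There is a law $P$ on restrictions such that filling the erasures of $\tau\sim P$ from $\mu$ gives a sample of $\mu$. Moreover, $Q=FP$ is a probability law, and*

1. *$\mathbb E_PF^2\le e^\kappa$;*
2. *$\mathbb E_P\operatorname{dist}(F,[e^{-\kappa},e^\kappa])\le\eta e^\kappa$;*
3. *$\mathbb E_Q|\tau|\le\sqrt{Bn}$.*

*Proof. Construction.* On words of length $n$, define the weights

$$W_0=F,\qquad W_1=\eta+\mathbb 1[F>e^\kappa],\qquad W_2=\eta+\mathbb 1[F<e^{-\kappa}].$$

If $\eta=\infty$, use only $W_0$, since claim 2 is then vacuous.

Extend the weights to prefixes by backward induction. For a prefix $\sigma$ of length $j-1$, let $\bar W_i(\sigma)=\sum_x\mu_j(x)W_i(\sigma x)$, and set

$$\xi_i(\sigma,x)=\frac{W_i(\sigma x)-\bar W_i(\sigma)}{W_i(\sigma*)},\qquad\rho_i(\sigma)=\max_x|\xi_i(\sigma,x)|.$$

Define $\delta=\delta(\sigma)\in[0,1)$ and $W_i(\sigma)$ by

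$$\frac{\delta}{1-\delta}=\frac1\theta\sum_i\rho_i(\sigma),\qquad W_i(\sigma)=\delta W_i(\sigma*)+(1-\delta)\bar W_i(\sigma).\tag{7}$$

By induction, $W_1,W_2\ge\eta$ and

$$W_0(\sigma)=W_0(\sigma*)=\bar W_0(\sigma)=F(\sigma*\cdots*).\tag{8}$$

So the denominator of $\xi_i$ can vanish only for $i=0$. The numerator then vanishes too, and we set $\xi_0=0$.

Under $P$, the symbol after $\sigma$ is $*$ with probability $\delta(\sigma)$, and $x$ with probability $(1-\delta(\sigma))\mu_j(x)$. After filling from $\mu$, each coordinate has law $\mu_j$ given the past. Thus the filled word has law $\mu$, and $\mathbb E_PF=1$. By (7), each $W_i$ is a $P$-martingale along the prefixes of $\tau$.

*Refilling.* Fix $i$ and let $Q_i=W_iP/\mathbb E_PW_i$, so that $Q_0=Q$. At a prefix $\sigma$ of positive $Q_i$-probability,

$$Q_i(*\mid\sigma)=\frac{\delta W_i(\sigma*)}{W_i(\sigma)},\qquad Q_i(x\mid\sigma)=\frac{(1-\delta)\mu_j(x)W_i(\sigma x)}{W_i(\sigma)}.$$

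Define

$$q^\sigma(x)=\mu_j(x)\Big(1-\frac{1-\delta}{\delta}\,\xi_i(\sigma,x)\Big).$$

If $\delta=0$, then $\xi_i=0$ and we take $q^\sigma=\mu_j$. Since $\xi_i$ has mean zero under $\mu_j$, (7) shows that $q^\sigma$ is a probability law with $|q^\sigma-\mu_j|\le\theta\mu_j$. Substitution gives

$$Q_i(x\mid\sigma)+Q_i(*\mid\sigma)\,q^\sigma(x)=\mu_j(x).\tag{9}$$

Draw $\tau\sim Q_i$ and, given $\tau$, fill each erased position $j$ independently from $q^{\tau_{<j}}$. Given $\tau_{<j}$, the earlier fills are independent of $\tau_j$. By (9), the $j$th coordinate of the filled word has law $\mu_j$ given all earlier symbols and fills. The filled word therefore has law $\mu$, and

$$\mathbb E_{Q_i}f[\tau;(q^{\tau_{<j}})_j]=1.$$

For each fixed $\tau$, the fill is a product law to which stability applies. Hence

$$e^{-\kappa}\,\mathbb E_PW_i\le\mathbb E_P[W_iF]\le e^\kappa\,\mathbb E_PW_i.\tag{10}$$

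For $i=0$ this gives claim 1. The upper bound for $i=1$ and the lower bound for $i=2$ rearrange to

$$\mathbb E_P(F-e^\kappa)_+\le\eta(e^\kappa-1),\qquad\mathbb E_P(e^{-\kappa}-F)_+\le\eta(1-e^{-\kappa}).$$

Their sum gives claim 2.

*Counting erasures.* By (8), $Q(*\mid\sigma)=\delta(\sigma)$. Put

$$R_i=\sum_{j=1}^n\big(1-\delta(\tau_{<j})\big)\rho_i(\tau_{<j})^2.$$

By (7) and Cauchy–Schwarz,

$$\mathbb E_Q|\tau|=\mathbb E_Q\sum_j\delta(\tau_{<j})\le\frac{\sqrt n}{\theta}\sum_i\mathbb E_Q\sqrt{R_i}.\tag{11}$$

Jensen's inequality and claim 1 give $D(Q\|P)=\mathbb E_Q\ln F\le\kappa$. By Pinsker's inequality, the divergence between the next-symbol laws of $Q$ and $P$ at $\sigma$ is

$$(1-\delta)\,D\big(\mu_j(1+\xi_0)\,\|\,\mu_j\big)\ge2a^2(1-\delta)\rho_0^2.$$

The chain rule gives $\mathbb E_QR_0\le\kappa/(2a^2)$, so $\mathbb E_Q\sqrt{R_0}\le\sqrt\kappa/a$.

For $i=1,2$, the conditional variance under $P$ of the next increment of $W_i$ is at least

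$$(1-\delta)\sum_x\mu_j(x)\big(W_i(\sigma x)-\bar W_i(\sigma)\big)^2\ge a\eta^2(1-\delta)\rho_i^2.$$

The final value of $W_i$ has variance at most $1/4$, so $\mathbb E_PR_i\le1/(4a\eta^2)$. By Cauchy–Schwarz and claim 1,

$$\mathbb E_Q\sqrt{R_i}=\mathbb E_P\big[F\sqrt{R_i}\big]\le\frac{e^{\kappa/2}}{2a\eta}.$$

Inserting these bounds in (11) proves claim 3. ∎

### C. Iteration

Let $\lambda(\kappa,\eta)$ be the supremum of $\mathbb E[F\ln F]$ over nonnegative random variables $F$ of mean $1$ that satisfy claims 1 and 2 of Lemma 2.

**Lemma 3.** *We have*

$$\mathbb E_\mu[f\ln f]\le\lambda(\kappa,\eta)\,\lceil\Lambda(n/B)\rceil+eB\ln(1/a).$$

*Moreover, $\lambda(\kappa,\eta)\le\kappa$ and $\limsup_{\eta\to0}\lambda(\kappa,\eta)\le\kappa\tanh(\kappa/2)$.*

*Proof.* We show by induction on $k\ge0$, simultaneously for all $n\ge0$ and all admissible $\mu$ and $f$, that

$$\mathbb E_\mu[f\ln f]\le k\lambda+B(n/B)^{2^{-k}}\ln(1/a).\tag{12}$$

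For $k=0$ this follows from $f\le a^{-n}$.

For the inductive step, take $P$ and $Q$ from Lemma 2. When $F(\tau)>0$, let $f_\tau$ be $f/F(\tau)$ with the non-erased coordinates fixed according to $\tau$. This is a stable function of $|\tau|$ coordinates with mean $1$. Since filling $P$ gives $\mu$,

$$\mathbb E_\mu[f\ln f]=\mathbb E_P[F\ln F]+\mathbb E_{\tau\sim Q}\,\mathbb E_\mu[f_\tau\ln f_\tau].$$

The first term is at most $\lambda$. Apply (12) to each $f_\tau$, then use the concavity of $t^{2^{-k}}$ and $\mathbb E_Q|\tau|/B\le\sqrt{n/B}$. This gives (12) for $k+1$. Taking $k=\lceil\Lambda(n/B)\rceil$ makes $(n/B)^{2^{-k}}\le e$, which proves the first assertion.

The bound $\lambda\le\kappa$ follows from $\mathbb E[F\ln F]\le\ln\mathbb EF^2$. For the last assertion, take nearly maximizing laws along a sequence $\eta\to0$. Their second moments are bounded, so a subsequence converges weakly, together with the means of $F$ and $F\ln F$. By claim 2, the limit is supported on $[e^{-\kappa},e^\kappa]$. Among such laws of mean $1$, convexity shows that $\mathbb E[F\ln F]$ is largest for the law on the two endpoints. Its value is $\kappa\tanh(\kappa/2)$. ∎

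The quantity $I(X;Y\mid X_0=z)$ is the average over $y\sim\Pr(\cdot\mid z)$ of $\mathbb E_\mu[f\ln f]$, where $f=f_z/\Pr(y\mid z)$. Lemmas 1 and 3 therefore show that every $\epsilon$-DDP mechanism on an $a$-regular star satisfies

$$I(X;Y\mid X_0)\le\lambda(\kappa,\eta)\,\lceil\Lambda(n/B)\rceil+eB\ln(1/a)\tag{13}$$

for every $\eta\in(0,\infty]$, with $\theta$ and $\kappa$ as in Lemma 1.

## Appendix C: Proofs of the Theorems

On a star, $I(X;Y\mid X_0)\le I(X;Y)\le I(X;Y\mid X_0)+\ln b$. We use this throughout.

### A. Proof of Theorem 1

The binary star is $a$-regular with $a=\min\{\gamma,1-\gamma,|2\gamma-1|\}$, and $\kappa=2\epsilon$.

(a) For the upper bound, divide (13) by $\log_2\ln n$, let $n\to\infty$, and then let $\eta\to0$. For the lower bound, apply Proposition 2 with $U=[n]$ and $\chi=1$, and let $c'\uparrow c(\epsilon)$.

(b) Take $\eta=\infty$ in (13). Then $\lambda\le2\epsilon$ and $B=2\epsilon/(a\theta)^2\ge\epsilon$, which gives the upper bound.

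For the lower bound, form $r=\lfloor\epsilon\rfloor$ disjoint groups of $n'=\lfloor n/r\rfloor\ge n/(2\epsilon)$ followers. Each group has a $1$-DDP mechanism that reads only that group and releases at least $c_\gamma\Lambda(n')$ nats given $X_0$, for some $c_\gamma>0$. For large $n'$ this is Proposition 2. For bounded $n'$, use randomized response on one follower.

Run these mechanisms independently. Given $(x_0,x_K)$, their outputs are independent, so the joint release is $r$-DDP. Their informations given $X_0$ add. Finally, $r\ge\epsilon/2$, and $\Lambda(n')\ge\Lambda(n/\epsilon)/2$ by concavity. ∎

### B. Proof of Theorem 2

Suppose that the $P_z$ span $\mathbb R^{\mathcal X}$. Then, for each $z$, the differences $P_{z'}-P_z$ span the vectors of sum zero. The star is thus $a$-regular for some $a>0$ independent of $n$. The upper bound follows from (13). The lower bound follows from Proposition 2, with any symbol in the role of $1$.

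Otherwise, there is $g\ne0$ with $\|g\|_\infty\le1$ and $\sum_xP_z(x)g(x)=0$ for all $z$. In particular, $g$ is not constant. As in [11], [12], let each follower independently release a bit $Y_j$ with $\Pr(Y_j=1\mid x_j)=(1+g(x_j))/2$.

Given $(x_0,x_K)$, these bits are independent. They are fair for $j\notin K$, and their laws depend only on $x_j$ for $j\in K$. So the mechanism is $0$-DDP. It has $I(X;Y\mid X_0)=nI(X_1;Y_1\mid X_0)$, and the last factor is positive. The bound $C_n\le n\ln|\mathcal X|+\ln b$ completes the proof. ∎

### C. Proof of Theorem 3

Put $a=\min\{(1+e^{2H})^{-1},\ \zeta/\cosh^2H\}$. Given all other values, an OFF node $v$ equals $1$ with probability in $[a,1-a]$. Flipping $o(v)$ changes this probability by at least $a$. The lower bound is Proposition 2 with $U=V\setminus\Omega$ and $\chi=\Delta+1$.

For the upper bound we use the following consequence of [17, Theorems 1.7 and 1.13]. Let $\pi$ be a pairwise spin system of maximum degree at most $\Delta$. Suppose that its single-site probabilities are at least $a$ under every conditioning on other sites, and that its Dobrushin matrix has spectral radius at most $1-\zeta$. Then there is $A_0=A_0(a,\zeta,\Delta)$ such that, for every partition $(U_l)$ of the sites and every $f\ge0$,

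$$\operatorname{Ent}_\pi f\le A_0\sum_l\mathbb E_\pi[\operatorname{Ent}_{U_l}f].$$

Here $\operatorname{Ent}_\pi f=\mathbb E_\pi[f\ln(f/\mathbb E_\pi f)]$, and $\operatorname{Ent}_{U_l}$ is the same functional given the values outside $U_l$.

Take $\pi$ to be the law of the OFF nodes given $x_\Omega$. Its Dobrushin entries are at most $\tanh|J_{uv}|\le|J_{uv}|$, so condition 2 gives the required spectral radius. Let $U_1,\dots,U_{\Delta+1}$ be the classes of a proper coloring of the OFF nodes. Apply the inequality to $f=\Pr(y\mid\cdot\,,x_\Omega)$, sum over $y$, and average over $x_\Omega$. This gives

$$I(X;Y\mid X_\Omega)\le A_0\sum_l I(X_{U_l};Y\mid X_{V\setminus U_l}).$$

Split $U_l$ into the sets $S_i=\{v\in U_l:o(v)=i\}$, $i\in\Omega$. Their values are independent given $X_{V\setminus U_l}$, so the chain rule gives

$$I(X_{U_l};Y\mid X_{V\setminus U_l})\le\sum_{i\in\Omega}I(X_{S_i};Y\mid X_{V\setminus S_i}).$$

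Fixing all values outside $S_i\cup\{i\}$ leaves an $a$-regular star with hub $i$. The mechanism is $\epsilon$-DDP on this star, because the fixed values can be included in $x_K$. By (13) with $\eta=\infty$, the $i$th term is $O(\Lambda(|S_i|))$.

By concavity, $\sum_i\Lambda(|S_i|)\le|\Omega|\Lambda(n/|\Omega|)$. Summing over $l$ and adding $I(X_\Omega;Y)\le|\Omega|\ln2$ finishes the proof. ∎

## Appendix D: Proofs of Proposition 1 and Corollary 1

### A. Proof of Proposition 1

Let $t_j$ be the total variation distance between the output laws of follower $j$ on inputs $0$ and $1$. Its channel can be implemented so that it ignores the input with probability $1-t_j$. Hence $I(X_j;Y_j)\le t_j\ln2$.

The laws of $Y_j$ given $X_0=1$ and given $X_0=0$ are at distance $|2\gamma-1|t_j$. If $e^{r_j}$ is their largest likelihood ratio, this distance is at most $1-e^{-r_j}\le r_j$. The followers' outputs are independent given $X_0$, so (1) with $K=\emptyset$ gives $\sum_jr_j\le\epsilon$. The hub releases one bit, and therefore

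$$I(X;Y)\le\ln2+\sum_jI(X_j;Y_j)\le\Big(1+\frac\epsilon{|2\gamma-1|}\Big)\ln2.\qquad∎$$

### B. Proof of Corollary 1

Regard the last $s$ followers as internal randomness that the mechanism generates from $X_0$. This yields a mechanism on the star with $n-s$ followers that satisfies (1) for every $K$. By the chain rule, $I(X;Y)\le C_{n-s}(\epsilon)+s\ln2$, and Theorem 1(a) applies. ∎
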